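\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem}{Theorem}

\newcommand{\ex}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\bind}[2]{(#1\vartriangleright #2)}
\newcommand{\unbind}[2]{(#1\ntriangleright #2)}
\newcommand{\X}{\mathbf{X}\,}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Ac}{\mathit{Ac}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\out}{\mathit{out}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ctrl}{\psi_{\mathrm{sc}}}
\newcommand{\msl}{\models_{\mathrm{SL}}}

\title{An Elementary Comparison of Updatable Strategy Logic\\ with Strategy Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

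\begin{document}
\maketitle

\begin{abstract}
Updatable Strategy Logic (USL) is a temporal multi-agent logic, due to Chareton, Brunel and Chemouil, in which an agent may add a strategy to those she already follows. We give a short, self-contained proof of their theorem that USL is strictly more expressive than Strategy Logic (SL) over non-deterministic alternating transition systems. Strictness comes from two structures, with two and four states, which satisfy the same SL sentences and disagree on \emph{sustainable control}. They replace the compactness argument of the original proof.

The inclusion is given by explicit translations. One leaves the model unchanged. The other starts from the standard semantics of SL on concurrent game structures and transforms the model as well. We also examine the auxiliary claim that sustainable control never holds in a deterministic model. It is true if the agent's choices at each state are pairwise disjoint, and false in general.
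\end{abstract}

\section{Introduction}

Temporal multi-agent logics describe what agents can enforce in a system that they run together. They differ in what happens to a strategy when a later one is introduced. In ATL~\cite{ahk}, each strategy quantifier discards all earlier strategies. ATL with strategy contexts~\cite{bdlm} and Strategy Logic (SL)~\cite{chp,mmpv} keep those of the other agents. Still, in the SL formula
\[
\psi_1:=\ex{x}(a,x)\ex{y}(a,y)\X p,
\]
the binder $(a,y)$ cancels the binder $(a,x)$: an agent follows one strategy at a time.

Chareton, Brunel and Chemouil~\cite{cbc} lift this restriction in USL. A choice of an agent is a set of possible next states. In
\[
\psi_2:=\ex{x}\bind{a}{x}\ex{y}\bind{a}{y}\X p,
\]
agent $a$ follows both $x$ and $y$, and the two choices are intersected. Giving up a strategy takes a separate operator, the unbinder. One can then write
\[
\ctrl:=\ex{x}\bind{a}{x}\Box\bigl(\ex{y}\bind{a}{y}\X p\ \wedge\ \ex{y}\bind{a}{y}\X\neg p\bigr),
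\]
which is formula $\psi_9$ of~\cite{cbc}. It expresses \emph{sustainable control}: $a$ has a strategy which she can refine, at any time, so as to give $p$ either truth value at the next step.

The main theorem of~\cite{cbc} is that SL embeds into USL, while no SL sentence is equivalent to $\ctrl$ over the models of USL. The argument sketched there for the second part uses an infinite family of formulas, a passage to existential second-order logic on binary trees, compactness, and an elimination of universal strategy quantifiers.

We use the two structures of Fig.~\ref{fig} instead. In both, every choice contains one state where $p$ holds and one where it fails. A single strategy therefore has no influence on $p$, and SL cannot tell the structures apart. But in $\C_4$ two adjacent choices have exactly one state in common, so that two strategies together decide $p$.

\begin{figure}[h]\centering
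\begin{tikzpicture}[st/.style={circle,draw,thick,minimum size=11mm,inner sep=0pt}]
\node[st](a) at (0,0.9){$0{:}\,p$};
\node[st](b) at (2,0.9){$1{:}\,\neg p$};
\draw[very thick](a)--(b);
\node[st](c) at (6,1.8){$0{:}\,p$};
\node[st](d) at (8,1.8){$1{:}\,\neg p$};
\node[st](e) at (8,0){$2{:}\,p$};
\node[st](f) at (6,0){$3{:}\,\neg p$};
\draw[very thick](c)--(d)--(e)--(f)--(c);
\end{tikzpicture}
\caption{Structures $\C_2$ (left) and $\C_4$ (right). Each line is a two-element choice of $a$, available at every state.\label{fig}}
\end{figure}

Sect.~\ref{sem} recalls the two logics. Sect.~\ref{cmp} proves the embedding, discusses deterministic models, and proves the separation. The proofs rely on the definitions only.

\section{Syntax and semantics}\label{sem}

We fix a finite non-empty set $\Ag$ of agents, a non-empty set $\At$ of atoms and an infinite set of variables. The definitions for USL are those of~\cite{cbc}.

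\begin{definition}
The state formulas $\varphi$ and path formulas $\psi$ of USL are
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\ex{x}\varphi\mid\bind{A}{x}\psi\mid\unbind{A}{x}\psi,
\qquad
\psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\X\psi\mid\psi\U\psi,
\]
where $p\in\At$ and $A\subseteq\Ag$. The formulas of SL are
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\ex{x}\varphi\mid(a,x)\varphi\mid\X\varphi\mid\varphi\U\varphi .
\]
A \emph{sentence} is a (state) formula without free variables. In an SL sentence, each temporal operator must also lie in the scope of a binder for every agent.
\end{definition}

We write $a$ for $\{a\}$ and use $\vee$ and $\Box$ as the usual abbreviations. For a sequence $\pi=\pi_0\pi_1\dots$, we denote prefixes by $\pi_{<i}$ and $\pi_{\le i}$, and the suffix $\pi_i\pi_{i+1}\dots$ by $\pi^i$.

\begin{definition}
A \emph{non-deterministic alternating transition system} (NATS) $\M=\langle\Ag,M,\At,v,\Ch\rangle$ has a set $M$ of states, a valuation $v:M\to\mathcal P(\At)$ and, for each agent $a$ and state $s$, a non-empty family $\Ch(a,s)$ of non-empty subsets of $M$, called \emph{choices}. Choices of two distinct agents at the same state must intersect. A \emph{path} is an infinite sequence $\pi$ such that each $\pi_{i+1}$ lies in some choice of every agent at $\pi_i$.
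\end{definition}

\begin{definition}
A \emph{strategy} $\sigma$ maps each agent $a$ and each $\tau\in M^+$ to a choice $\sigma(a,\tau)$ of $a$ at the last state of $\tau$. An \emph{assignment} $\alpha$ is a partial map from variables to strategies. A \emph{commitment} $\kappa$ is a finite list of entries $(A,x)$, the empty list being $\varepsilon$. The \emph{context} $(\alpha,\kappa)$ allows, after $\tau$, the following set of states:
\[
(\alpha,\varepsilon)(\tau)=M,\qquad
(\alpha,\kappa\cdot(A,x))(\tau)=(\alpha,\kappa)(\tau)\cap\bigcap_{a\in A}\alpha(x)(a,\tau),
\]
except that the last entry is ignored if this intersection is empty. The set $\out(s,\alpha,\kappa)$ of \emph{outcomes} consists of the paths $\pi$ with $\pi_0=s$ and $\pi_{i+1}\in(\alpha,\kappa)(\pi_{\le i})$ for all $i$.
\end{definition}

The values of a strategy on sequences that do not begin a path are never used. The translation of $\sigma$ along $\tau$ is $\sigma^\tau(a,\tau')=\sigma(a,\tau\tau')$, and $\alpha^\tau$ is defined variable by variable. We write $\kappa[A\nrightarrow x]$ for the result of replacing each entry $(B,x)$ by $(B\setminus A,x)$. Entries with no agent have no effect, and we discard them.

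\begin{definition}[Satisfaction in USL]
Atoms and Boolean connectives have their usual meaning, and a state formula holds on a path iff it holds at its first state. Leaving $\M$ implicit:
\begin{itemize}
\item $\alpha,\kappa,s\models\ex{x}\varphi$ iff $\alpha[x\to\sigma],\kappa,s\models\varphi$ for some strategy $\sigma$;
\item $\alpha,\kappa,s\models\bind{A}{x}\psi$ iff $\alpha,\kappa',\pi\models\psi$ for all $\pi\in\out(s,\alpha,\kappa')$, where $\kappa'=\kappa\cdot(A,x)$;
\item the clause for $\unbind{A}{x}\psi$ is the same, with $\kappa'=\kappa[A\nrightarrow x]$;
\item $\alpha,\kappa,\pi\models\X\psi$ iff $\psi$ holds at position $1$;
\item $\alpha,\kappa,\pi\models\psi\U\psi'$ iff $\psi'$ holds at some position $i$ and $\psi$ holds at all positions $j<i$.
\end{itemize}
Here $\psi$ \emph{holds at position} $i$ if $\alpha^{\pi_{<i}},\kappa,\pi^i\models\psi$.
\end{definition}

For SL over NATSs we follow the clauses given in~\cite[Sect.~3]{cbc}, with the usual reading of $\U$. An \emph{SL commitment} has entries of the form $(a,x)$, at most one for each agent. We write $\kappa(a)$ for the variable of $a$. The commitment $\kappa[a:=x]$ is obtained by overwriting the entry of $a$ with $(a,x)$, or by appending $(a,x)$ if $a$ has no entry.

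\begin{definition}[Satisfaction in SL]\label{sl}
Let $\kappa$ be an SL commitment. Atoms, Boolean connectives and $\ex{x}$ are interpreted as above, and:
\begin{itemize}
\item $\alpha,\kappa,s\msl(a,x)\varphi$ iff $\alpha,\kappa[a:=x],s\msl\varphi$;
\item $\alpha,\kappa,s\msl\X\varphi$ iff on every $\pi\in\out(s,\alpha,\kappa)$, $\varphi$ holds at position $1$;
\item $\alpha,\kappa,s\msl\varphi\U\varphi'$ iff on every $\pi\in\out(s,\alpha,\kappa)$, $\varphi'$ holds at some position $i$ and $\varphi$ holds at all positions $j<i$.
\end{itemize}
Here $\varphi$ holds at position $i$ if $\alpha^{\pi_{<i}},\kappa,\pi_i\msl\varphi$.
\end{definition}

In both logics, sentences are evaluated under the empty assignment and the empty commitment.

The standard models of SL~\cite{mmpv} are \emph{concurrent game structures} (CGSs) $\G=\langle\Ag,S,\At,v,\Ac,\delta\rangle$. They have a set $S$ of states, a non-empty set $\Ac$ of actions, and a transition function $\delta:S\times\Ac^{\Ag}\to S$. A strategy is then a map $S^+\to\Ac$, which several agents may share. Definition~\ref{sl} applies unchanged. When all agents are bound, the only outcome is the \emph{play} $\pi$ given by
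\[
\pi_0=s,\qquad \pi_{i+1}=\delta(\pi_i,d_i),\qquad d_i(a)=\alpha(\kappa(a))(\pi_{\le i}).
\]
Over CGSs, we first rename bound variables so that no quantifier $\ex{x}$ lies in the scope of a binder $(a,x)$. Recording the variable of an agent is then the same as recording her strategy, as is done in~\cite{mmpv}.

\section{Comparison with SL}\label{cmp}

\begin{theorem}
Over NATSs, USL is strictly more expressive than SL. Moreover, SL over CGSs embeds into USL by a transformation of formulas and models.
\end{theorem}

The theorem is the conjunction of Propositions~\ref{emb} and~\ref{sep}, whose proofs are independent. Proposition~\ref{det} deals with deterministic models and is not needed for it.

\begin{proposition}\label{emb}\leavevmode
\begin{enumerate}
\item[(a)] Every SL sentence is equivalent over NATSs to a USL sentence.
\item[(b)] There are maps $\G\mapsto\G^*$ from CGSs to NATSs and $\varphi\mapsto\varphi^*$ from SL sentences to USL sentences such that every state $s$ of $\G$ is a state of $\G^*$, and $\G,s\msl\varphi$ iff $\G^*,s\models\varphi^*$. The NATS $\G^*$ has two agents and $|\Ag|$ new atoms, and is finite if $\G$ is.
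\end{enumerate}
Both translations of formulas have size $O(|\Ag|\cdot|\varphi|)$.
\end{proposition}

\begin{proof}
We define two translations, $t_\kappa$ for (a) and $u_\kappa$ for (b). The parameter $\kappa$ is an SL commitment, initially $\varepsilon$. Both translations fix atoms and commute with $\neg$, $\wedge$ and $\ex{x}$. Both absorb binders into the parameter: $t_\kappa((a,x)\varphi)=t_{\kappa[a:=x]}(\varphi)$, and likewise for $u$. It remains to treat temporal operators. Since we start from a sentence, $\kappa$ binds every agent when one is reached.

\medskip\noindent
(a) We bind the agents just before a temporal operator and unbind them just after it. For $\kappa=(a_1,x_1)\cdots(a_k,x_k)$, consider the prefixes
\[
B_\kappa=\bind{a_1}{x_1}\cdots\bind{a_k}{x_k},\qquad
D_\kappa=\unbind{a_k}{x_k}\cdots\unbind{a_1}{x_1},
\]
and put
\[
t_\kappa(\X\varphi)=B_\kappa\,\X D_\kappa t_\kappa(\varphi),\qquad
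t_\kappa(\varphi\U\varphi')=B_\kappa\bigl(D_\kappa t_\kappa(\varphi)\U D_\kappa t_\kappa(\varphi')\bigr).
\]
We show by induction on $\varphi$ that $\alpha,\kappa,s\msl\varphi$ iff $\alpha,\varepsilon,s\models t_\kappa(\varphi)$. Only the temporal cases need an argument.

Going through $B_\kappa$ from $\varepsilon$, or through $D_\kappa$ from $\kappa$, one meets only initial segments of $\kappa$. Appending an entry never enlarges the set of allowed states, so every outcome of $\kappa$ is an outcome of these segments. This has two consequences.
\begin{itemize}
\item $\alpha,\varepsilon,s\models B_\kappa\psi$ iff $\alpha,\kappa,\pi\models\psi$ for all $\pi\in\out(s,\alpha,\kappa)$. (If some segment has no outcome, both sides hold vacuously.)
\item If $\out(s,\alpha,\kappa)\ne\emptyset$ and $\theta$ is a state formula, then $\alpha,\kappa,s\models D_\kappa\theta$ iff $\alpha,\varepsilon,s\models\theta$.
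\end{itemize}
The second fact applies at each position $i$ of an outcome $\pi$, because $\pi^i\in\out(\pi_i,\alpha^{\pi_{<i}},\kappa)$. By induction, $D_\kappa t_\kappa(\varphi)$ and $\varphi$ therefore hold at the same positions of every outcome, and similarly for $\varphi'$. The first fact then gives exactly the temporal clauses of Definition~\ref{sl}.

\medskip\noindent
(b) By (a), it suffices to translate into SL over NATSs. The two agents of $\G^*$ are a \emph{holder} $h$, who displays one action, and a \emph{referee} $r$, who proposes an action for each agent of $\G$. The set of states is $M=S\uplus(\Ag\times\Ac)$. States of $S$ keep their labels. A new state $(a,c)$ is labelled only by a new atom $q_a$, and we put $q=\bigvee_{a\in\Ag}q_a$. At new states, each agent has the single choice $M$. At $s\in S$, the choices of $h$ and of $r$ are respectively
\[
H_c=M\setminus(\Ag\times\{c\})\quad(c\in\Ac),\qquad
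R_{s,d}=\{\delta(s,d)\}\cup\{(a,d(a)):a\in\Ag\}\quad(d\in\Ac^{\Ag}).
\]
Hence
\begin{equation}\label{meet}
H_c\cap R_{s,d}=\{\delta(s,d)\}\cup\{(a,d(a)):d(a)\ne c\}.
\end{equation}
This set is non-empty, so $\G^*$ is a NATS. When both agents are bound, the allowed states form the intersection of their two choices, and each of them extends to an outcome.

The choice $H_c$ determines $c$, and $R_{s,d}$ determines $d$. On $S^+$, a strategy $\sigma$ of $\G^*$ is thus an arbitrary pair of maps $\sigma_h:S^+\to\Ac$ and $\sigma_r:S^+\to\Ac^{\Ag}$. An assignment $\alpha$ in $\G^*$ gives an assignment $\bar\alpha(x)=\alpha(x)_h$ in $\G$, and this commutes with translation along sequences over $S$. Take a fresh variable $z$ and put
\begin{align*}
\ok_\kappa&=\textstyle\bigwedge_{a\in\Ag}(h,\kappa(a))\X\neg q_a,\\
u_\kappa(\X\varphi)&=\ex{z}(r,z)(h,z)\bigl(\ok_\kappa\wedge\X(q\vee u_\kappa(\varphi))\bigr),\\
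u_\kappa(\varphi\U\varphi')&=\ex{z}(r,z)(h,z)\bigl((\ok_\kappa\wedge u_\kappa(\varphi))\U(q\vee u_\kappa(\varphi'))\bigr).
\end{align*}
We show by induction on $\varphi$ that, for every $s\in S$, every $\alpha$, and every SL commitment $\lambda$ of $\G^*$,
\[
\G,\bar\alpha,\kappa,s\msl\varphi\quad\text{iff}\quad\G^*,\alpha,\lambda,s\msl u_\kappa(\varphi).
\]
Atoms, connectives and binders are immediate. Quantifiers follow because every strategy of $\G$ is of the form $\sigma_h$.

For the temporal cases, let $\pi$ be the play of $(\bar\alpha,\kappa)$ from $s$. Given a value $\sigma$ of $z$, define $\rho\in S^\omega$ by $\rho_0=s$ and $\rho_{j+1}=\delta(\rho_j,\sigma_r(\rho_{\le j}))$. With both agents bound to $z$, equation~\eqref{meet} gives two facts.
\begin{itemize}
\item The path $\rho$ is an outcome, and any other outcome first leaves $\rho$ at a state satisfying $q$. So the temporal conditions in $u_\kappa$ hold on all outcomes iff they hold on $\rho$, along which $q$ is false.
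\item Formula $\ok_\kappa$ holds at position $j$ of $\rho$ iff $\sigma_r(\rho_{\le j})(a)=\bar\alpha(\kappa(a))(\rho_{\le j})$ for every $a\in\Ag$.
\end{itemize}
By the second fact, if $\ok_\kappa$ holds at all positions $j<i$, then $\rho_{\le i}=\pi_{\le i}$. Also, choosing $\sigma_r(\tau)(a)=\bar\alpha(\kappa(a))(\tau)$ makes $\ok_\kappa$ hold at all positions, with $\rho=\pi$.

Consequently, $u_\kappa(\varphi\U\varphi')$ holds iff, for some value of $z$, $u_\kappa(\varphi')$ holds at some position $i$ of $\pi$ and $u_\kappa(\varphi)$ holds at all earlier ones. As $z$ does not occur in $\varphi$, $\varphi'$ or $\kappa$, the induction hypothesis turns this into the truth of $\varphi\U\varphi'$ in $\G$. The case of $\X$ is the same with $i=1$. We conclude by taking $\varphi^*=t_\varepsilon(u_\varepsilon(\varphi))$. The size bounds can be read off the definitions.
\end{proof}

One may also keep the agents of $\G$ in (b). If there are at least two, take $h$ and $r$ among them, give the others the single choice $M$, and bind them to $z$ as well. If there is only one, $\G$ is already a NATS, with choices $\{\delta(s,c)\}$, and (a) applies.

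A NATS is \emph{deterministic} if, at each state, any selection of one choice per agent has exactly one state in its intersection.

\begin{proposition}\label{det}
Let $\M$ be a deterministic NATS in which distinct choices of $a$ at the same state are disjoint, as is always the case if $a$ is the only agent. Then $\ctrl$ is false at every state of $\M$.
\end{proposition}

\begin{proof}
The choices prescribed to $a$ by $x$ and $y$ are equal or disjoint. Either way, the commitments $(a,x)(a,y)$ and $(a,x)$ allow the same states, so they have the same outcomes. By determinism there is at least one outcome. If $\ctrl$ held, its second state would satisfy both $p$ and $\neg p$.
\end{proof}

We now come to the separation. For $n\in\{2,4\}$, let $\C_n$ be the NATS with states $\mathbb Z/n\mathbb Z$ in which $p$ holds exactly at the even states and, at every state $s$,
\[
\Ch(a,s)=\bigl\{\{i,i+1\}:i\in\mathbb Z/n\mathbb Z\bigr\}.
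\]
Other atoms, if any, are false everywhere. Other agents, if any, have the whole set of states as their only choice. Every infinite sequence of states is thus a path.

\begin{proposition}\label{sep}
The same SL sentences hold at state $0$ of $\C_2$ and of $\C_4$, whereas $\ctrl$ holds at state $0$ of $\C_4$ and not of $\C_2$. Hence no SL sentence, and no set of SL sentences, expresses sustainable control over NATSs.
\end{proposition}

\begin{proof}
In $\C_2$ the only choice is $\{0,1\}$. No context can force $\X p$, so $\ctrl$ is false. In $\C_4$, let $x$ always choose $\{0,1\}$. Adding the strategy that always chooses $\{3,0\}$ forces the next state to be $0$. Adding instead the one that always chooses $\{1,2\}$ forces it to be $1$. So $\ctrl$ is true.

An SL commitment has at most one entry for $a$. In both structures, the set of states it allows is therefore a single choice of $a$ or the whole set of states, and it always contains both parities. Thus:
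\begin{quote}
$(*)$ For any $n$, $\alpha$ and SL commitment $\kappa$, the parity sequences of the outcomes from $s$ are exactly the infinite binary sequences that begin with the parity of $s$.
\end{quote}
We show by induction on $\varphi$ that the truth of $\C_n,\alpha,\kappa,s\msl\varphi$ depends only on the parity of $s$, and not on $n$, $\alpha$ or $\kappa$. This is clear for atoms and connectives. Quantifiers and binders only change $\alpha$ or $\kappa$, which is irrelevant by induction. For a temporal operator, the positions of an outcome at which the operands hold are determined, by induction, by its parity sequence. By $(*)$, the set of these sequences depends only on the parity of $s$.
\end{proof}

The last step does not use the particular meaning of $\X$ and $\U$. The separation therefore persists if SL is given other linear-time operators, such as release, or if outcomes are quantified existentially.

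The structure $\C_4$ also shows that disjointness cannot be dropped from Proposition~\ref{det}. Add an agent $b$ with choices $\{0,2\}$ and $\{1,3\}$ at every state. The resulting NATS is deterministic and has the same paths. Since $\ctrl$ does not bind $b$, it remains true. The sketch for~\cite[Prop.~2]{cbc} asserts that $\ctrl$ fails in every deterministic NATS, so it needs a hypothesis such as ours when there are several agents.

\section{Conclusion}

The gain in expressive power of USL over SL is visible on four states, with one agent and constant strategies. It arises because USL can observe how the choices of one agent overlap, even when no single choice has any effect on the atoms.

The theorem, the formula $\ctrl$ and the idea of simulating an SL binder by unbinding and binding are due to Chareton, Brunel and Chemouil~\cite{cbc}. They refer to a technical report for detailed proofs, and returned to USL in~\cite{cbc15}. We have not been able to consult these two texts. Our statements concern the definitions of~\cite{cbc}, and our comparison is with the argument given there.

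Exhibiting two indistinguishable models is the standard method for inexpressibility in modal logic, and $(*)$ is a simple bisimulation argument. The difference between single sets and their intersections is familiar in neighbourhood semantics~\cite{vbp,vdpk}. Another way of refining strategies within SL is studied by De Giacomo, Maubert and Murano~\cite{dmm}.

Carrying the current bindings as a parameter of a translation is a known device; see Laroussinie and Markey~\cite{lm} and Knight and Maubert~\cite{km}. Our referee, whose proposal is guessed and then checked step by step, is close to the way outcomes are marked by quantified atoms in~\cite{lm}. We do not simply store the last actions in the states, because strategies would then see them, and SL is not invariant under such an unwinding~\cite{mmpv12}.

Our separation uses a non-deterministic structure whose choices are not closed under non-empty intersection. We leave aside the comparison of the two logics over deterministic NATSs with several agents, and over NATSs with this closure property.

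\end{document}
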